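# Limits of Fixed Weight Functions in Robust and Sparse Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted density ratio estimation (Weighted DRE) uses one weight function, chosen in advance, to suppress both outliers and large values of the ratio. We ask how well the best such function can do when the active variables are unknown, and we answer up to logarithmic factors. Suppose that $k$ of $m$ Gaussian variables have their precision multiplied by $\tau>1$, and put $N=m^k$. With $n$ inliers and $\varepsilon n$ outliers per dataset, the error under the best weight is

$$\min\Big\{1,\ n^{-1/2}\min\{N,n^{1/\tau}\}^{(\tau-2)_+/2}+\varepsilon N^{\tau-1}\Big\}.$$

The lower bound covers every measurable weight and every penalty level. For $\tau>2$, no weight improves on the unweighted rate $n^{-1/\tau}$ until $n$ exceeds $N^\tau$. A single outlier destroys any polynomial rate when $n\le N^{\tau-1}$. We also find the minimax rate over all procedures that know the reference distribution through its weighted mean, and on clean data it is the same. A weight learned from the data removes the polynomial dependence on the dimension.

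## 1 Introduction

Density ratio estimation (DRE) compares a reference distribution $P$ with a target distribution $Q$ by fitting $r=dP/dQ$ [1]. With a sparse log-linear model, it locates changes in a Markov network from a sample of size logarithmic in the dimension, provided that the ratio is bounded or light-tailed [2]. Gaussian distributions with different variances can already violate this proviso.

Nagumo and Fujisawa introduced Weighted DRE, which inserts a weight function $w$ into the Kullback–Leibler objective [3]. Their non-asymptotic analysis [4] requires boundedness of $rw$ in place of $r$. It gives support recovery and an error of order $\sqrt{k\log d/n}$ plus a contamination term, for $k$ active parameters out of $d$. The weight is chosen without knowing the true parameter, and its effect is absorbed into constants.

This leaves two questions. First, what is the error under the best weight when the dimension grows? Second, if that error is large, can a better estimator repair it while keeping the same weighted summary of the reference distribution?

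Existing results do not address these questions. Recent analyses of unbounded ratios are nonparametric and assume sub-exponential tails [5] or more than two moments [6]. The lower bounds of [7] concern Lipschitz estimators, and [8] characterizes when the unweighted estimator exists. In causal inference, [9] shows that trimming discards most of the data when high-dimensional populations separate. Here the overlap of $P$ and $Q$ stays constant as the dimension grows. We know of no earlier lower bound that is uniform over weight functions.

We answer both questions for sparse changes of precision. The table gives the rates for $\tau\ge2$, without logarithmic factors.

| Procedure | Sampling error | Contamination error |
|---|---|---|
| Weighted DRE, best fixed weight | $\min\{n^{-1/\tau},\sqrt{N^{\tau-2}/n}\}$ | $\min\{1,\varepsilon N^{\tau-1}\}$ |
| Best procedure given the weighted reference mean | $\min\{n^{-1/\tau},\sqrt{N^{\tau-2}/n}\}$ | $\min\{\varepsilon^{1/\tau},\varepsilon N^{\tau-1}\}$ |
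| Weighted DRE, learned weight | $n^{-1/2}$ | $\varepsilon$ |

The first two rows are our contribution, and each has matching upper and lower bounds. The third row comes from logistic regression, a classical estimator for this model [10], and is included to exhibit the gap. The exponent $1/\tau$ is the familiar one for estimating a mean with tail index $\tau/(\tau-1)$ [11]. What is new is that it survives every fixed weighting until $n\approx N^\tau$.

The reason is that a typical inlier has several coordinates of size about $\sqrt{2\log m}$. A weight cannot reject all such points without rejecting the data. When these coordinates happen to be the active ones, the ratio is about $N^{\tau-1}$. The proofs show that irregular, unbounded or highly concentrated weights cannot avoid this.

Section 2 defines the estimators, and Section 3 states the results. Section 4 derives them from six lemmas, which are proved in the appendices.

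## 2 Density Ratio Estimation

### 2.1 Estimation with a Fixed Weight

For $x\in\mathbb R^m$, let $h(x)\in\mathbb R^d$ list $x_i^2/2$ and $x_ix_j$ for $i<j$, so that $d=m(m+1)/2$. We identify $\theta\in\mathbb R^d$ with the symmetric matrix $\Delta$ for which $\theta^Th(x)=x^T\Delta x/2$. Write $\bar h=(1,h)$ and $\beta=(\alpha,\theta)$.

A *weight* is any measurable function $w:\mathbb R^m\to[0,\infty)$. Given a reference dataset $\mathcal X$, a target dataset $\mathcal Y$ and $\lambda>0$, Weighted DRE minimizes

$$\frac1n\sum_{y\in\mathcal Y}w(y)e^{\beta^T\bar h(y)}-\frac1n\sum_{x\in\mathcal X}w(x)\beta^T\bar h(x)+\lambda\|\theta\|_1.\tag{1}$$

Eliminating $\alpha$ gives the objective of [4], up to an additive constant and a positive factor that only rescales $\lambda$. Conventional DRE is the case $w\equiv1$.

### 2.2 Two Estimators for Comparison

The solution path of (1) depends on $\mathcal X$ only through the empirical version of

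$$\mu_w(P)=\mathbb E_P[wh]/\mathbb E_P[w].$$

Our first comparison estimator uses this summary and clips the fitted ratio, as in truncated importance sampling [12]. With $\ell_T(u)=\int_{-\infty}^u\min\{e^z,T\}\,dz$, it minimizes

$$\frac1n\sum_{y\in\mathcal Y}w(y)\,\ell_T\big(\beta^T\bar h(y)\big)-\alpha-\theta^T\mu_w(P)+\lambda\|\theta\|_1.\tag{2}$$

The second is weighted logistic regression, which minimizes

$$\frac1n\sum_{y\in\mathcal Y}w(y)\log\big(1+e^{\beta^T\bar h(y)}\big)+\frac1n\sum_{x\in\mathcal X}w(x)\log\big(1+e^{-\beta^T\bar h(x)}\big)+\lambda\|\theta\|_1.\tag{3}$$

All three objectives are convex. A minimizer $\hat\beta$ of (3) also minimizes (1) with the learned weight $w/(1+e^{\hat\beta^T\bar h})$, because the gradients of the smooth parts agree at $\hat\beta$.

## 3 Non-asymptotic Analysis of Fixed Weights

### 3.1 Problem Setting

Fix an integer $k\ge2$ and a real number $\tau>1$. The reference and target datasets contain $n$ independent draws from $P$ and from $Q$, respectively. At most $\varepsilon n$ outliers are added to each, where $0\le\varepsilon\le1$ and $\varepsilon n$ is an integer. The outliers may be random and may depend on the inliers. Datasets are unordered.

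*Notation.* Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^m$, and put

$$N=m^k,\qquad L=\log(mn),\qquad \rho=n^{-1/2}\min\{N,n^{1/\tau}\}^{(\tau-2)_+/2}.$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $(k,\tau)$ and may change between occurrences. The *cube weight* is $w_\square(x)=\mathbf 1\{\|x\|_\infty^2\le2\log m\}$.

### 3.2 Assumptions

**Assumption 3.1 (Model).** We have $1/2\le dP/d\gamma\le2$ and $r=dP/dQ=e^{\alpha^*+\theta^{*T}h}$. The matrix $\Delta$ of $\theta^*$ has at most $k$ nonzero rows and satisfies $\tau^{-1}I\preceq I+\Delta\preceq\tau I$.

We call such a pair $(P,\theta^*)$ an *instance*. For an ordered tuple $S=(j_1,\dots,j_k)$ of distinct indices, the *Gaussian instance* on $S$ has $P=\gamma$ and $\Delta=(\tau-1)\sum_{j\in S}e_je_j^T$. Its parameter $\theta_S$ has exactly $k$ nonzero entries. Its target distribution $Q_S$ and ratio $r_S$ satisfy

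$$r_S(x)=\tau^{-k/2}\exp\Big(\frac{\tau-1}2\sum_{j\in S}x_j^2\Big),\qquad Q_S\le\tau^{k/2}\gamma.\tag{4}$$

**Assumption 3.2 (Size).** We have $m,n\ge3$ and $\min\{m,n\}\ge L^{C_0}$, for a sufficiently large constant $C_0=C_0(k,\tau)$.

This holds eventually when $m$ and $n$ grow polynomially in each other. It also forces $L$ to be large, so constants can be absorbed into powers of $L$. Both assumptions are in force throughout.

### 3.3 Boundedness of the Weighted Ratio

**Proposition 3.3.** Every weight satisfies

$$\max_S\sup_x r_S(x)w(x)\ge L^{-C}N^{\tau-1}\,\mathbb E_\gamma[w].$$

The proof is in Appendix A. It follows that the quotient $E_{\max}/E_{\min}$ in Assumption 3.2 of [4] is at least $L^{-C}N^{\tau-1}$ on some Gaussian instance, whatever the weight. A large constant in an upper bound need not mean a large error, so we turn to the error itself.

### 3.4 Main Theorems

**Theorem 3.4 (Best fixed weight).** Let $\psi_1=\min\{1,\rho+\varepsilon N^{\tau-1}\}$.

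(i) For every weight $w$, there are a Gaussian instance and a deterministic set of at most $\varepsilon n$ target outliers with the following property. With probability at least $c$, for all $\lambda>0$ simultaneously, every minimizer of (1) satisfies

$$\|\hat\theta-\theta^*\|_1\ge L^{-C}\psi_1.$$

(ii) Let $w=w_\square$ and suppose $\lambda:=L^C\psi_1\le L^{-2}$. For every instance and any outliers, with probability at least $1-C/L$, minimizers of (1) exist and satisfy $\|\hat\theta-\theta^*\|_1\le C\lambda$.

(iii) If $\varepsilon=0$, statement (ii) also holds for $w\equiv1$, with $\psi_1$ replaced by $n^{-1/\max\{\tau,2\}}$.

Part (i) allows an oracle to tune $\lambda$. When the support is recovered, the $\ell_1$ and $\ell_2$ errors differ by at most a factor $\sqrt k$. Thus, for $\tau>2$, no weight makes the conclusion of [4, Theorem 3.11] hold with dimension-free constants.

The next theorem allows any loss, penalty or robust treatment of the target data. The procedure receives the exact value $\mu_w(P)$ in place of the reference dataset.

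**Theorem 3.5 (Best use of the weighted mean).** Let $\psi_2=\rho+\min\{\varepsilon N^{\tau-1},\varepsilon^{1/\tau}\}$.

(i) Let $0\le w\le1$ and $\mathbb E_\gamma[w]\ge1/L$. There are instances $(P,\theta)$ and $(P',\theta')$, each with a rule for adding outliers, and indices $i\ne j$ such that

$$\mu_w(P)=\mu_w(P'),\qquad \theta_{ij}=0,\qquad|\theta'_{ij}|\ge L^{-C}\psi_2,$$

and the two laws of $\mathcal Y$ are within total variation distance $1/L$. Hence, in one of these instances, any estimator based on $(\mu_w(P),\mathcal Y)$ has $\ell_\infty$ error at least $L^{-C}\psi_2/2$ with probability at least $(1-1/L)/2$.

(ii) Let $w=w_\square$ and $T=C\min\{N,n^{1/\tau},\varepsilon^{-1/\tau}\}^{\tau-1}$, and suppose $\lambda:=L^C\psi_2\le L^{-2}$. For every instance and any outliers, with probability at least $1-C/(mn)$, minimizers of (2) exist and satisfy $\|\hat\theta-\theta^*\|_1\le C\lambda$.

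The condition in (i) covers, after rescaling, every weight satisfying Assumption 3.1 of [4] with fixed constants. This includes their experimental choice $\exp(-\|x\|_4^4/(20m))$. Part (i) also limits support recovery, since a changed edge of size $L^{-C}\psi_2$ can be undetectable. The freedom in $P$ is necessary here: if $P=\gamma$ were known, the target covariance alone would identify $\theta^*$.

**Proposition 3.6 (Learned weight).** Let $w=w_\square$ and suppose $\lambda:=C(\sqrt{L/n}+\varepsilon L)\le L^{-2}$. For every instance and any outliers, with probability at least $1-C/(mn)$, minimizers of (3) exist and satisfy $\|\hat\theta-\theta^*\|_1\le C\lambda$.

The upper bounds for $w_\square$ are unaffected by any number of further outliers outside the cube, in either dataset. They therefore keep the doubly strong robustness of [3, 4].

The comparison is simplest when there are more parameters than observations. For $\tau\ge2$ we have $d\le N\le N^{\tau-1}$, which gives the following.

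**Corollary 3.7.** Let $\tau\ge2$ and $n\le d$. On clean data, the best fixed weight has worst-case error $n^{-1/\tau}$ up to logarithmic factors, and $w\equiv1$ attains this rate. With one outlier, every fixed weight has error at least $L^{-C}$ with probability at least $c$ on some Gaussian instance. In both cases the learned weight has error $O(\sqrt{L/n})$ with high probability.

## 4 Proofs of the Main Theorems

### 4.1 Tail Events

For $M\in[e^k,N/L^{2k}]$, put $t=(\log M)/k$, so that $1\le t\le\log(m/L^2)$. The interval $I_t=\{z>0:t\le z^2/2\le t+1\}$ has standard normal probability

$$\int_t^{t+1}\frac{e^{-u}}{2\sqrt{\pi u}}\,du\asymp e^{-t}t^{-1/2}.$$

Let $A_S^+$ be the event that $x_{j_1}\in I_{t+2}$ and $x_j\in I_t$ for the other $j\in S$. Define $A_S^-$ by exchanging $j_1$ and $j_2$. With $f_S(x)=(x_{j_1}^2-x_{j_2}^2)/2$, we have

$$\gamma(A_S^\pm)\asymp M^{-1}t^{-k/2},\qquad r_S\asymp M^{\tau-1}\ \text{ and }\ \pm f_S\ge1\quad\text{on }A_S^\pm.\tag{5}$$

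**Lemma 4.1.** Fix $M$ in this range and a set $B$ with $\gamma(B)\ge1/n$. At least half of the tuples $S$ satisfy $\gamma(B\mid A_S^\pm)\ge4^{-k}\gamma(B)$ for both signs.

This is a version of the known principle that a large event in a product space can bias only a few coordinates; see, for example, [13]. We apply it to level sets of $w$.

### 4.2 Lower Bound for Weighted DRE

Let $D=\{x:\|x\|_\infty^2\le4L\}$. We first find a level set that accounts for the weight a sample will see.

**Lemma 4.2.** For every weight there is a set $F\subset D$ with $\gamma(F^c)\le2/n$ such that one of the following holds.

(a) The weight vanishes on $F$.

(b) For some $s>0$, the set $B=D\cap\{w\ge s\}$ has $b:=\gamma(B)\ge1/n$, and $\mathbb E_\gamma[w\mathbf 1_F]\le2Lsb$.

Consider the Gaussian instance on $S$, and condition on the reference dataset, to which we add no outliers. Let $\delta\le1/(16L)$. Call a target dataset *accurate* if, for some $\lambda>0$, some minimizer of (1) has $\|\hat\theta-\theta_S\|_1\le\delta$. When $\sum_{\mathcal X}w>0$, define

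$$a=\frac{\sum_{\mathcal X}wf_S}{\sum_{\mathcal X}w},\qquad Z(y)=\sigma\,w(y)r_S(y)\frac{f_S(y)-a}{1+|a|},$$

where $\sigma=+1$ if $a\le0$ and $\sigma=-1$ otherwise.

**Lemma 4.3.** If $\mathcal Y$ is accurate, then $\sum_{\mathcal X}w>0$ and $\sum_{\mathcal Y}w>0$. If also $\mathcal Y\subset D$, then $|\sum_{\mathcal Y}Z|\le8L\delta\sum_{\mathcal Y}|Z|$.

**Proof of Theorem 3.4(i).** Let $\mathcal Y=\{Y_1,\dots,Y_n\}$ be the target inliers. By (4), all of them lie in $F$ with probability at least $(1-2\tau^{k/2}/n)^n\ge c$. In case (a), Lemma 4.3 then finishes the proof. We therefore assume case (b). We may also assume $\sum_{\mathcal X}w>0$, since otherwise no dataset is accurate.

On $D$ we have $|Z|\le2Lwr_S$, so $\mathbb E_{Q_S}[|Z|\mid F]\le8L^2sb$. By Markov's inequality, the event

$$\mathcal E=\Big\{\mathcal Y\subset F,\quad \Sigma:=\sum_i|Z(Y_i)|\le16L^2nsb\Big\}$$

has probability at least $c$.

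Below we choose $M$ without using the data, and then choose $S$ by Lemma 4.1. Put $H=B\cap A_S^\sigma$. By (5),

$$Z\ge csM^{\tau-1}\ \text{ on }H,\qquad q:=Q_S(H)\ge cbM^{-\tau}t^{-k/2}.\tag{6}$$

Form $\mathcal Y'$ from $\mathcal Y$ by deleting points whose values of $|Z|$ sum to $V$ and adding points of $H$ whose values of $Z$ sum to $U$. Suppose that $\mathcal E$ holds and both datasets are accurate. Lemma 4.3 gives $U-V\le8L\delta(2\Sigma+U)$. Since $8L\delta\le1/2$,

$$U\le2V+512L^3\delta\,nsb.\tag{7}$$

We violate this inequality in two ways.

*Contamination term.* Let $\varepsilon>0$ and $M=N/L^{2k}$. Fix points $y^\pm\in B\cap A_S^\pm$. Adding $\varepsilon n$ copies of $y^\sigma$ gives $V=0$ and $U\ge c\varepsilon nsM^{\tau-1}$. This contradicts (7) for $\delta=L^{-C}\min\{1,\varepsilon N^{\tau-1}\}$.

Thus, on $\mathcal E$, at least one of three deterministic choices gives an inaccurate dataset: no outliers, copies of $y^+$, or copies of $y^-$. After averaging over $\mathcal X$, one of the three does so with probability at least $c/3$.

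*Sampling term.* Let $M_0=L^{4/(\tau-1)}$ and choose

$$M=\begin{cases}e^k&\text{if }nb<L^kM_0^\tau,\\ M_0&\text{if }nb\ge L^kM_0^\tau\text{ and }\tau\le2,\\ \min\{N/L^{2k},(nb/L^k)^{1/\tau}\}&\text{if }nb\ge L^kM_0^\tau\text{ and }\tau>2.\end{cases}$$

In each case,

$$nq\ge c,\qquad M^{\tau-1}\ge L^4b,\qquad\sqrt{M^{\tau-2}/(nb)}\ge L^{-C}\rho.\tag{8}$$

In the first case this follows from (6), $t=1$, $1\le nb\le L^C$ and Assumption 3.2. In the other two it follows from (6), $M_0\le M\le(nb/L^k)^{1/\tau}$, $t\le L$ and $b\le1$.

Independently for each $i$, with probability $\eta=\sqrt{q/n}$, replace $Y_i$ by a fresh draw from $Q_S(\cdot\mid H)$. Call the result $\mathcal Y'$. The law of one modified point has $\chi^2$ divergence $\eta^2(1/q-1)\le1/n$ from $Q_S$. If $\mathcal Y$ is inaccurate with probability $\phi$, the Cauchy–Schwarz inequality shows that $\mathcal Y'$ is inaccurate with probability at most $\sqrt{e\phi}$.

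The number of replacements is binomial with mean $n\eta=\sqrt{nq}\ge c$. By the Paley–Zygmund inequality, it is at least $n\eta/2$ with probability at least $c$. Given $\mathcal Y$, the deleted total $V$ has mean $\eta\Sigma$, so it exceeds $L\eta\Sigma$ with probability at most $1/L$. Therefore, with probability at least $c$, the event $\mathcal E$ holds and

$$U\ge cn\eta sM^{\tau-1},\qquad V\le16L^3n\eta sb.$$

By (8), these bounds give $2V\le U/2$. If both datasets were accurate, (6)–(8) would imply

$$\delta\ge\frac{c\,\eta M^{\tau-1}}{L^3b}\ge L^{-C}\sqrt{\frac{M^{\tau-2}}{nb}}\ge L^{-C'}\rho.$$

Taking $\delta=L^{-C'-2}\rho$ yields $\phi+\sqrt{e\phi}\ge c$. Hence $\phi$ is bounded below by a constant, and we average over $\mathcal X$. The larger of the two lower bounds is at least $L^{-C}\psi_1$. ∎

### 4.3 Lower Bound for the Weighted Mean

We perturb the reference distribution in its bulk, then cancel the effect on all weighted moments inside a tail event that the target sample rarely visits. Matching moments by duality is a classical device [14]. The point of the next lemma is that the cost of the cancellation depends only logarithmically on the number of moments.

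Write $\|f\|_\nu=(\int f^2d\nu)^{1/2}$.

**Lemma 4.4.** Let $0\le w\le1$ and $\mathbb E_\gamma[w]\ge1/L$. For each $M\in[e^k,N/L^{2k}]$ there is a tuple $S$ with the following property. For every $v$ with $\|v\|_\gamma<\infty$, there is a function $g$, vanishing outside $A_S^+$, such that

$$\int(v-g)\,w\bar h\,d\gamma=0,\qquad\|g\|_\infty\le L^{C_1}M\|v\|_\gamma.$$

Here $C_1>0$ depends only on $(k,\tau)$.

**Proof of Theorem 3.5(i).** Given $M$, take this tuple $S$. Let $(P,\theta)=(\gamma,\theta_S)$, $Q=Q_S$ and $A=A_S^+$. For $\delta>0$, put

$$u(x)=(x_{j_1}+x_{j_2})^2/2,\qquad v=e^{-\delta\min\{u,4L\}}-1.$$

Under $\gamma$, the variable $u$ is $\chi^2_1$, so $\|v\|_\gamma\le2\delta$. Lemma 4.4 supplies $g$ with $\|g\|_\infty\le G:=2L^{C_1}M\delta$. Our choices below ensure $\delta\le G\le CL^{-2}$. In particular, $|v|,|g|\le1/8$ and $4\delta\le\tau-1$.

Define the second instance by

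$$dP'\propto(1+v-g)\,d\gamma,\qquad\theta'^Th=\theta^Th-\delta u.$$

It satisfies Assumption 3.1. Moreover, $\mu_w(P')=\mu_w(P)$, $\theta_{j_1j_2}=0$ and $\theta'_{j_1j_2}=-\delta$. Its target distribution is

$$dQ'\propto e^{\delta u}(1+v-g)\,dQ=(1+\varphi)\,dQ,\qquad\varphi=e^{\delta(u-4L)_+}-1-ge^{\delta u}.$$

On $A$ we have $u\le4t+8\le4L$. Hence

$$1+\varphi\ge3/4,\qquad|\varphi|\le2G\mathbf 1_A+e^{\delta u}\mathbf 1\{u>4L\}.$$

By (5), $Q(A)\le CM^{-\tau}$. By (4) and $4\delta\le\tau-1$, we have $e^{2\delta u}dQ\le\tau^{k/2}d\gamma$. Also $\gamma(u>4L)\le e^{-2L}$. These facts give

$$\chi^2(Q'\|Q)\le2\,\mathbb E_Q\varphi^2\le C(G^2M^{-\tau}+e^{-2L}),\tag{9}$$

$$\mathrm{TV}(Q',Q)\le2\,\mathbb E_Q|\varphi|\le C(GM^{-\tau}+e^{-2L}).\tag{10}$$

*Sampling term.* Take $M=e^k$ if $\tau\le2$, and $M=\min\{N/L^{2k},n^{1/\tau}\}$ otherwise. Set

$$\delta=L^{-C_1-2}\sqrt{M^{\tau-2}/n}\ge L^{-C}\rho.$$

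Then $G=2L^{-2}\sqrt{M^\tau/n}\le2L^{-2}$, and (9) gives $n\chi^2(Q'\|Q)\le CL^{-4}$. The two clean datasets are therefore within total variation distance $1/L$.

*Contamination term.* Let $\varepsilon\ge1/n$ and $M=\max\{e^k,\min\{N/L^{2k},\varepsilon^{-1/\tau}\}\}$. Set

$$\delta=L^{-C_1-2}\varepsilon M^{\tau-1}\ge L^{-C}\min\{\varepsilon N^{\tau-1},\varepsilon^{1/\tau}\}.$$

Then $G=2L^{-2}\varepsilon M^\tau\le CL^{-2}$, and (10) gives $\mathrm{TV}(Q',Q)\le\varepsilon/L$.

We finish with the usual two-point argument for contamination (compare [15]). Couple $Y_i\sim Q$ and $Y_i'\sim Q'$ maximally, independently over $i$. With probability at least $1-1/L$, at most $\varepsilon n$ pairs disagree. On that event, add to each dataset the disagreeing points of the other, and otherwise add nothing. The contaminated datasets coincide on that event.

Choosing the construction with the larger $\delta$ proves the theorem. ∎

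### 4.4 Upper Bounds

Let $2\log m\le R^2\le4\tau L$, and put

$$w=\mathbf 1\{\|x\|_\infty\le R\},\qquad N_R=e^{kR^2/2}.$$

The cube weight is the case $R^2=2\log m$, for which $N_R=N$. Let $S$ be a set of $k$ indices containing the nonzero rows of $\Delta$, and let $D_0=\{\|x\|_\infty\le R,\ \|x_S\|_\infty\le1\}$.

The cube has $\gamma$-probability at least $(1-1/m)^m\ge1/4$, and $\|\bar h\|_\infty\le R^2$ on it. Since $e^{\alpha^*}=\mathbb E_Pe^{-\theta^{*T}h}\in[\tau^{-k/2}/2,\,2\tau^{k/2}]$, we have $|\log r|\le C$ on $D_0$. For a constant $C_2$, which we may take large,

$$r(x)\le C_2\exp\big((\tau-1)\|x_S\|_2^2/2\big)\le C_2N_R^{\tau-1}\quad\text{on the cube}.\tag{11}$$

The first lemma below is a standard argument for $\ell_1$-penalized convex losses [16]. It needs curvature only on $D_0$, where the ratio is bounded.

**Lemma 4.5.** With probability at least $1-e^{-L}$ over the target inliers, the following holds. Let

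$$\mathcal F(\beta)=\mathcal G(\beta)+\frac1n\sum_{i=1}^nw(Y_i)\,\ell\big(\beta^T\bar h(Y_i)\big),$$

where $\mathcal G$ and $\ell$ are convex and differentiable. Let $\beta^\circ=(\alpha^\circ,\theta^*)$, and suppose that $\ell''\ge c$ within distance $1$ of $\{\beta^{\circ T}\bar h(x):x\in D_0\}$. If $\lambda>0$ and $4\|\nabla\mathcal F(\beta^\circ)\|_\infty\le\lambda\le L^{-2}$, then minimizers of $\mathcal F(\beta)+\lambda\|\theta\|_1$ exist and satisfy $\|\hat\beta-\beta^\circ\|_1\le C\lambda$.

**Lemma 4.6.** Let $1\le M\le N_R$ and $C_2M^{\tau-1}\le T\le8C_2M^{\tau-1}$. Put $\xi=M^{-1}\mathbf 1\{M<N_R\}$. Then $\mathbb E_Q[w(r-T)_+]\le L^C\xi$. With probability at least $1-e^{-L}$,

$$\Big\|\frac1n\sum_{i=1}^n\big(w\min\{r,T\}\bar h\big)(Y_i)-\mathbb E_P[w\bar h]\Big\|_\infty\le L^C\Big(\sqrt{\frac{M^{(\tau-2)_+}}n}+\frac{M^{\tau-1}}n+\xi\Big).\tag{12}$$

In each proof below, $\mathcal G$ collects the reference terms and the outliers. The curvature condition holds because $|\log r|\le C$ on $D_0$. It remains to bound the gradient.

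**Proof of Theorem 3.4(ii) and (iii).** Take $\beta^\circ=(\alpha^*,\theta^*)$, $M=\min\{N_R,n^{1/\tau}\}$ and $T=C_2M^{\tau-1}$. Let $\rho_R=\sqrt{M^{(\tau-2)_+}/n}$. Since $M^\tau\le n$, with equality when $\xi>0$, each term in parentheses in (12) is at most $\rho_R$.

By Lemma 4.6 and Markov's inequality, removing the truncation costs at most $L^C\xi$, with probability at least $1-1/L$. By Hoeffding's inequality and a union bound, the reference inlier average of $w\bar h$ is within $L^C/\sqrt n$ of its mean, with probability at least $1-e^{-L}$. By (11), the outliers contribute at most $C\varepsilon LN_R^{\tau-1}$. Thus

$$\|\nabla\mathcal F(\beta^\circ)\|_\infty\le L^C\big(\rho_R+\varepsilon N_R^{\tau-1}\big).$$

Lemma 4.5 with $R^2=2\log m$ proves (ii).

For (iii), take $R^2=4\tau L$, so that $\rho_R=n^{-1/\max\{\tau,2\}}$. Each of $P$ and $Q$ is bounded by four times a centered Gaussian distribution with variances at most $\tau$. All inliers therefore lie in the cube with probability at least $1-8e^{-L}$. On this event the weighted and unweighted objectives coincide. ∎

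**Proof of Theorem 3.5(ii).** Put $M=\min\{N,n^{1/\tau},\varepsilon^{-1/\tau}\}$, $T=8C_2M^{\tau-1}$ and $\kappa=\mathbb E_P[w]\in[1/8,1]$. Take $\beta^\circ=(\alpha^*-\log\kappa,\theta^*)$. For $C_2$ large, clipping is inactive on the range where curvature is required. The gradient at $\beta^\circ$ is

$$\kappa^{-1}\Big(\frac1n\sum_{\mathcal Y}w\min\{r,\kappa T\}\bar h-\mathbb E_P[w\bar h]\Big).$$

Apply (12) with truncation level $\kappa T$. Its first two terms are at most $\rho$. If $\xi>0$, then either $M=n^{1/\tau}<N$ and $\xi\le\rho$, or $M=\varepsilon^{-1/\tau}<N$ and $\xi=\varepsilon^{1/\tau}\le\psi_2$. The outliers contribute at most $CL\varepsilon M^{\tau-1}\le CL\psi_2$. Lemma 4.5 completes the proof. ∎

**Proof of Proposition 3.6.** At $\beta^\circ=(\alpha^*,\theta^*)$, the gradient is

$$\frac1n\sum_{\mathcal Y}\frac{wr\bar h}{1+r}-\frac1n\sum_{\mathcal X}\frac{w\bar h}{1+r}.$$

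The two inlier averages have the same mean. Each coordinate of each summand is bounded by $2L$. For inliers its second moment is at most $\max_j\mathbb E_P\bar h_j^2\le C$. Bernstein's inequality and a union bound give $C\sqrt{L/n}$ for the inliers, with probability at least $1-e^{-L}$. The outliers add at most $4\varepsilon L$. Apply Lemma 4.5. ∎

## 5 Conclusion

A weight fixed in advance can remove distant outliers, but in this model it can cap the ratio only at about $m^{k(\tau-1)}$. That level determines both the sampling error and the sensitivity to nearby outliers. Better processing of the target data limits the damage from outliers but leaves the sampling error unchanged. Learning the weight removes both losses.

Our bounds treat $k$ and $\tau$ as constants and do not identify the sharp logarithmic factors. We also leave open whether Theorem 3.5(i) extends to weights of very small mass, which Theorem 3.4(i) does cover.

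## Appendix A. Proofs of Lemma 4.1 and Proposition 3.3

**Proof of Lemma 4.1.** Consider a product measure under which $B$ has probability $b'>0$. Suppose that, for each index $j$ in some set, the event $\{x_j\in I\}$ has probability $p$. Let $J$ consist of those indices for which $\Pr(B\mid x_j\in I)<b'/4$, and suppose $J$ is nonempty.

Put $K=\sum_{j\in J}\mathbf 1\{x_j\in I\}$. Then $\mathbb E[K\mathbf 1_B]\le|J|pb'/4$, so $\Pr(B\cap\{K>|J|p/2\})\le b'/2$. Chernoff's bound gives

$$b'/2\le\Pr(K\le|J|p/2)\le e^{-|J|p/8}.$$

Thus $|J|\le8\log(2/b')/p$.

Fix a sign and draw $j_1,\dots,j_k$ uniformly without replacement. After each draw, condition on the corresponding coordinate lying in its prescribed interval. The conditioned measure is still a product measure, and its unused coordinates are standard normal.

Call a step bad if it multiplies the conditional probability of $B$ by less than $1/4$. Before the first bad step, $b'\ge4^{-k}/n$. Each prescribed interval has probability $p\ge ce^{-t}t^{-1/2}\ge cL^{3/2}/m$, and at least $m/2$ indices remain. The probability of any bad step is therefore at most

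$$k\cdot\frac{16\log(2\cdot4^kn)}{cL^{3/2}}\le\frac14.$$

A union bound over the two signs proves the lemma. ∎

**Proof of Proposition 3.3.** Let $W$ denote the left side, which we may assume finite. Then $w\le W/\max_Sr_S$.

Take $t=\log(m/L^2)$. Under $\gamma$, the number of coordinates in $I_t$ is binomial with mean at least $cL^{3/2}$. It is less than $k$ with probability at most $e^{-cL^{3/2}}\le N^{1-\tau}$. When it is at least $k$, we have $\max_Sr_S\ge c(N/L^{2k})^{\tau-1}$. Since $r_S\ge\tau^{-k/2}$ everywhere, it follows that $\mathbb E_\gamma[w]\le WL^CN^{1-\tau}$. ∎

## Appendix B. Proofs of Lemmas in Section 4.2

**Proof of Lemma 4.2.** We have $\gamma(D^c)\le me^{-2L}\le1/n$. Define

$$s_0=\inf\{z\ge0:\gamma(D\cap\{w>z\})\le1/n\},\qquad F=D\cap\{w\le s_0\}.$$

The infimum is finite and is attained by right continuity, so $\gamma(F^c)\le2/n$. If $s_0=0$, case (a) holds.

Otherwise, let $\pi(z)=\gamma(D\cap\{w\ge z\})$. Then $\pi(z)\ge1/n$ for $0<z\le s_0$. Put $W=\sup_{0<z\le s_0}z\pi(z)$, which is at least $s_0/n$. Choose $s\in(0,s_0]$ with $s\pi(s)\ge W/2$. Then $b=\pi(s)\ge1/n$, and

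$$\mathbb E_\gamma[w\mathbf 1_F]\le\int_0^{s_0}\pi(z)\,dz\le\frac{s_0}n+\int_{s_0/n}^{s_0}\frac Wz\,dz\le(1+\log n)W\le2Lsb.\qquad∎$$

**Proof of Lemma 4.3.** Let $\hat r=e^{\hat\beta^T\bar h}$ be the fitted ratio of an accurate minimizer. Since $\delta<\tau-1$, the diagonal entries of $\hat\theta$ at $j_1$ and $j_2$ are positive. Stationarity in the intercept and in these two entries gives

$$\sum_{\mathcal Y}w\hat r=\sum_{\mathcal X}w,\qquad\sum_{y\in\mathcal Y}w(y)\hat r(y)\frac{y_j^2}2=\sum_{x\in\mathcal X}w(x)\frac{x_j^2}2-n\lambda\quad(j=j_1,j_2).$$

If $w$ vanished on either dataset, the first equation would make it vanish on both. The second would then give $\lambda=0$, a contradiction.

Subtracting the equations for $j_1$ and $j_2$ removes $\lambda$ and yields $\sum_{\mathcal Y}w\hat r(f_S-a)=0$. Equivalently,

$$\sum_{y\in\mathcal Y}Z(y)\,e^{(\hat\theta-\theta_S)^Th(y)}=0.$$

On $D$ the exponent is at most $4L\delta\le1/4$ in absolute value. The inequality $|e^z-1|\le2|z|$ for $|z|\le1$ proves the claim. ∎

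## Appendix C. Proof of Lemma 4.4

We use the Carbery–Wright inequality [17, Theorem 8] in the following form. There is an absolute constant $C$ such that, for every log-concave probability measure $\nu$ on $\mathbb R^m$, every polynomial $f$ of degree at most two with $\|f\|_\nu>0$, and every $z>0$,

$$\nu\big(|f|\le z\|f\|_\nu\big)\le C\sqrt z.$$

The set $B=\{w\ge1/(2L)\}$ has $\gamma(B)\ge1/(2L)$. Choose $S$ by Lemma 4.1, and put $A=A_S^+$ and $\nu=\gamma(\cdot\mid A)$. Then $\nu(B)\ge c/L$. The measure $\nu$ is log-concave because $A$ is convex. Taking $z$ to be a small multiple of $L^{-2}$ shows that $|f|>z\|f\|_\nu$ on at least half of the $\nu$-mass of $B$. Hence

$$\int w|f|\,d\nu\ge cL^{-4}\|f\|_\nu.\tag{13}$$

Next we compare $\|f\|_\nu$ with $\|f\|_\gamma$. Each interval defining $A$ has the form $[z_0,z_0+l]$, with $z_0\le C\sqrt L$ and $l\ge c/\sqrt L$. For a standard normal variable $z$ conditioned on this interval, $y=(z-z_0)/l$ has density at least $1/e$ on $[0,1]$. The coefficients of any quadratic in $y$ are therefore bounded by $C$ times its conditional root mean square. Without conditioning, each of $1,y,y^2$ has root mean square at most $CL^2$.

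So removing the conditioning from one coordinate increases the root mean square of a quadratic by at most a factor $CL^2$. Apply this to the $k$ coordinates in turn, using Fubini's theorem, to get $\|f\|_\gamma\le CL^{2k}\|f\|_\nu$. Together with (5) and (13), this gives

$$\|f\|_\gamma\le L^{C_1}M\int_A|wf|\,d\gamma\qquad\text{whenever }\deg f\le2.\tag{14}$$

Regard the functions $wf$, restricted to $A$, as a subspace of the $\gamma$-integrable functions on $A$. By (14) and the Cauchy–Schwarz inequality, the linear functional $wf\mapsto\int_{\mathbb R^m}vwf\,d\gamma$ is well defined on this subspace and has norm at most $L^{C_1}M\|v\|_\gamma$.

By the Hahn–Banach theorem, this functional is represented by a bounded function $g$ on $A$ with $\|g\|_\infty\le L^{C_1}M\|v\|_\gamma$. Extend $g$ by zero, and let $f$ range over the entries of $\bar h$. ∎

## Appendix D. Proofs of Lemmas in Section 4.4

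**Proof of Lemma 4.5.** Let $\Gamma=\mathbb E_Q[\mathbf 1_{D_0}\bar h\bar h^T]$, and let $\hat\Gamma$ be its empirical version over the target inliers. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-L}$ every entry of $\hat\Gamma-\Gamma$ is at most $CL^{5/2}/\sqrt n$ in absolute value. We work on this event.

We have $\gamma(D_0)\ge c$, and $dQ/d\gamma\ge c$ on $D_0$. Under $\gamma(\cdot\mid D_0)$, the coordinates are independent symmetric normal variables truncated at levels at least $1$. The entries of $h$ are thus uncorrelated, with variances at least $c$ and mean vector $\mu_0$ satisfying $\|\mu_0\|_\infty\le1/2$. For $v=(a,u)\in\mathbb R\times\mathbb R^d$ and $a'=a+u^T\mu_0$, it follows that

$$v^T\Gamma v\ge c\big(a'^2+\|u\|_2^2\big).\tag{15}$$

Let $\mathcal K$ be the closed convex set of those $v$ for which the penalized objective at $\beta^\circ+v$ is no larger than at $\beta^\circ$. Let $J$ be the support of $\theta^*$, so that $|J|\le k^2$. For $v\in\mathcal K$, the remainder $\mathcal D(v)=\mathcal F(\beta^\circ+v)-\mathcal F(\beta^\circ)-v^T\nabla\mathcal F(\beta^\circ)$ satisfies

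$$0\le\mathcal D(v)\le\frac\lambda4\|v\|_1+\lambda\big(2\|u_J\|_1-\|u\|_1\big)\le\frac{5\lambda}4\|v\|_1.\tag{16}$$

Since $|a|\le|a'|+\|u\|_1/2$, this implies

$$\tfrac58\|u\|_1\le\tfrac14|a'|+2k\|u\|_2.$$

Hence $\|v\|_1\le C(|a'|+\|u\|_2)$. By (15) and Assumption 3.2, we get $v^T\hat\Gamma v\ge c\|v\|_1^2$ on $\mathcal K$.

If moreover $\|v\|_1\le R^{-2}$, then $|v^T\bar h|\le1$ on $D_0$. The curvature condition and the convexity of all other terms give

$$\mathcal D(v)\ge c\,v^T\hat\Gamma v\ge c\|v\|_1^2.$$

With (16), this yields $\|v\|_1\le C\lambda<R^{-2}$. Thus $\mathcal K$ contains $0$ and misses the sphere $\|v\|_1=R^{-2}$. By convexity, it lies in the ball of radius $C\lambda$. It is therefore compact, so minimizers exist, and all of them lie in $\beta^\circ+\mathcal K$. ∎

**Proof of Lemma 4.6.** By the first inequality in (11),

$$\mathbb E_P\big[wr^{1/(\tau-1)}\big]\le C\int_{[-R,R]^k}dz\le CL^{k/2}.\tag{17}$$

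If $M=N_R$, then $r\le T$ on the cube. Otherwise, Markov's inequality and (17) give

$$\mathbb E_Q[w(r-T)_+]\le\mathbb E_P[w\mathbf 1\{r>T\}]\le CL^{k/2}/M.$$

This proves the first claim, and it bounds the bias in (12) by $L^C\xi$.

For the variance, note that $\mathbb E_Q[w\min\{r,T\}^2]\le\mathbb E_P[w\min\{r,T\}]$. We use

$$\min\{r,T\}\le\begin{cases}1+r^{1/(\tau-1)}&\text{if }\tau\le2,\\ T^{(\tau-2)/(\tau-1)}\,r^{1/(\tau-1)}&\text{if }\tau>2.\end{cases}$$

By (17), each coordinate of a summand in (12) has second moment at most $L^CM^{(\tau-2)_+}$. Its absolute value is at most $R^2T\le L^CM^{\tau-1}$. Bernstein's inequality and a union bound over the $d+1\le m^2$ coordinates give (12). ∎
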